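# Minimax Sample Efficiency of Data Augmentation with and without Consistency

Claude

*Autonomous unpublished manuscript*

**Abstract.** Augmented examples can be pooled with the training set, or kept paired with their originals and used for data augmentation consistency (DAC) regularization. We determine what each use can achieve. Take any class of VC dimension $D$, $N$ labeled samples, and $\alpha$ random group augmentations of each, and let $k$ be the complexity of the orbit-averaged class. Up to one logarithm, the minimax excess risk is $\sqrt{k/N}+D/(\alpha N)$, and DAC attains it. Among all algorithms that see only the pooled data, it is $\sqrt{k/N}+\sqrt{D/(\alpha N)}$, provided $D\gtrsim\log N$. Pooling therefore costs a square root that no loss, architecture or regularizer can recover. We also obtain minimax rates for misspecified and non-group augmentations, a computational separation, and a separation for two-layer ReLU regression. Finally, an exact identity shows that DAC dominates least squares on the pooled data, on average over noise levels, for arbitrary regression models.

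## 1 Introduction

An augmentation pipeline produces new examples, and it also records which example each one came from. Standard training discards this record. It shuffles everything into one dataset and runs empirical risk minimization (DA-ERM). DAC keeps the record and asks the model to predict the same value on an example and on its augmentations.

Yang et al. (2022) asked whether DAC has a statistical advantage when both methods receive the same data. For linear regression, they proved that it does. For nonlinear models, they proved upper bounds for DAC but no lower bound for DA-ERM. Their results also leave open whether DAC is optimal, and whether a better algorithm run on the shuffled dataset could match it. We study the following question:

<p align="center"><i>What is the smallest error achievable from finitely many augmentations, and can it be reached once they are pooled?</i></p>

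We find this error for every VC class, up to a logarithm. DAC reaches it and no pooled learner does. The reason is that a pair carries a noiseless constraint even when its label is noisy, and shuffling destroys almost all of these constraints.

Our **main contributions** are:

- **Minimax rates with and without pairs.** To reach excess risk $\varepsilon$, both kinds of learner need about $k/\varepsilon^2$ labels. DAC needs $O((D/\varepsilon)\log(1/\varepsilon))$ augmented examples, while every pooled learner needs $\Omega(D/\varepsilon^2)$ (Theorem 1). The lower bound comes from a general comparison of pooled data with independent data (Theorem 2).
- **Misspecified and weak augmentations.** DAC with a finite penalty remains minimax optimal up to a logarithm (Theorems 4 and 5). Beyond groups, one paired augmentation can be worth more than any number of pooled ones. We also bound the risk of DA-ERM from below for each individual class, marginal and marginal-preserving augmentation (Theorem 6).
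- **Nonlinear regression.** We extend the linear comparison of Yang et al. to arbitrary models through an exact identity (Theorem 7). For two-layer ReLU networks with one augmentation, we separate the rates $\tilde O(1/N)$ and $\Omega(1/\sqrt N)$ (Theorem 8).

## 2 Related Work

**Empirical findings.** Consistency regularization goes back to Bachman et al. (2014) and is central to methods such as FixMatch (Sohn et al., 2020). Heinze-Deml and Meinshausen (2021) showed that grouping observations of the same object helps under domain shift, and we take the word "pooled" from them. Yang et al. (2022) observed on CIFAR-100 that the advantage of DAC is largest when augmentations are few.

**Theoretical studies.** Chen et al. (2020) analyzed augmentation through orbit averaging. Tahmasebi et al. (2026) showed that, for projection estimators, sampling only part of the group adds a squared error inversely proportional to the number of augmented examples. Theorem 1 shows that a term of this type is unavoidable for all pooled learners and avoidable with pairs. Shao et al. (2022) characterized PAC learning under invariances and showed that DA-ERM can be suboptimal. Their learner knows the group and their labels are deterministic, so neither the augmentation budget nor the loss of pairing appears. Guarantees for consistency on additional unlabeled data were given by Wei et al. (2021) and, in a transductive setting, by Oberman (2026).

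**Techniques.** The idea that a label-free constraint can be learned at the realizable rate is due to Balcan and Blum (2010). Controlling a large class through its distance to a small one is familiar from compression bounds (Suzuki et al., 2020). Our two-orbit construction has the conditionally independent views of Blum and Mitchell (1998).

For $\alpha=1$, pooled data is a *broken sample* (Bai and Hsing, 2005; Jiao et al., 2025); see also Han and Niles-Weed (2024). Theorem 2 allows any number of copies, and its proof adapts the chain-rule argument of Stam (1978). The variational formula behind Theorem 7 is related to that of Chatterjee (2014) and to the integral formulas for Gaussian width of Pathak and Zhivotovskiy (2026).

## 3 Problem Setup and Pooled Learners

Let $(x,y)\sim P$, with marginal $\mu$ on $\mathcal X$. Until Section 7, $y\in\{\pm1\}$ and $\mathcal H\subseteq\{\pm1\}^{\mathcal X}$ is an arbitrary class of VC dimension $D\ge4$.

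An augmentation is a Markov kernel $A$, which draws $x'\sim A(x,\cdot)$. We write $Ah(x)=\mathbb E[h(x')\mid x]$. It is a *group augmentation* if $x'=gx$, with $g$ uniform on a compact group that preserves $\mu$. It is *label invariant* if $P(y\mid x')=P(y\mid x)$ almost surely.

We observe $N$ i.i.d. examples $(x_i,y_i)$ and, for each, $\alpha\ge1$ independent draws $x_{i,1},\dots,x_{i,\alpha}$ from $A(x_i,\cdot)$. Put $x_{i,0}=x_i$ and $m=1+\alpha$. There is no other data, and the learner has access to $A$ only through these draws.

**Definition 1 (Pooled learner).** The *pool* is the list of $N$ original examples, followed by the $\alpha N$ examples $(x_{i,j},y_i)$, $j\ge1$, in uniformly random order. A *pooled learner* is any randomized map from the pool to a predictor.

A pooled learner knows which examples are original. It may use unlimited computation and need not output a member of $\mathcal H$. DA-ERM is the pooled learner that minimizes the error on the whole pool over $\mathcal H$.

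**Consistency regularization.** For $g:\mathcal X\to[-1,1]$, let $L(g)=\mathbb E[1-yg(x)]/2$, and let $\hat L(g)$ be its empirical version on the originals. For a classifier, this is the zero-one risk. Define
$$\mathrm{inc}(h)=\mathbb P[h(x')\ne h(x)],\qquad \widehat{\mathrm{inc}}(h)=\frac1{\alpha N}\sum_{i=1}^N\sum_{j=1}^\alpha \mathbf 1\{h(x_{i,j})\ne h(x_i)\}.$$
DAC returns
$$\hat h^{dac}\in\arg\min_{h\in\mathcal H}\ \hat L(h)+\lambda\,\widehat{\mathrm{inc}}(h).$$
Here $\lambda=\infty$ imposes $\widehat{\mathrm{inc}}(h)=0$, and $\infty\cdot0=0$. Ties are broken arbitrarily.

**Notation.** The excess risk is $\mathcal E(\hat h)=\mathbb EL(\hat h)-L(h^*)$, where $h^*$ is a Bayes classifier. With independent uniform signs $\xi_i$, let $\mathfrak R_N(\mathcal G)=\mathbb E\sup_{g\in\mathcal G}\frac1N\sum_i\xi_ig(x_i)$. Set
$$\Delta_n=\frac Dn\ln\frac{en}D\quad(n\ge D),\qquad \Delta_n=1\quad(n<D).$$
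Throughout, $k$ is an integer with $3\le k\le D$. The constants $c,C$ and those hidden in $\lesssim$ are absolute unless stated otherwise. We make the usual measurability assumptions on suprema and minimizers.

## 4 General Models and Label Invariant Augmentations

### 4.1 Minimax Rates

Let $\mathcal P_k$ be the set of problems $(P,A)$ such that $A$ is a label invariant group augmentation, $\mathcal H$ contains a Bayes classifier with $\mathrm{inc}(h^*)=0$, and
$$\mathfrak R_N(A\mathcal H)\le\sqrt{k/N}.$$
Thus $k$ is the complexity that remains after averaging over the whole group.

**Theorem 1 (Main result).** *For every class $\mathcal H$ of VC dimension $D$ and all $N,\alpha\ge1$, the following hold.*

*(a) DAC with $\lambda=\infty$ satisfies $\sup_{\mathcal P_k}\mathcal E(\hat h^{dac})\le3\sqrt{k/N}+C\Delta_{\alpha N}$, and every learner satisfies*
$$\sup_{\mathcal P_k}\mathcal E(\hat h)\gtrsim\min\Big\{1,\ \sqrt{\frac kN}+\frac D{\alpha N}\Big\}.$$

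*(b) If $D\ge500\ln(eN)$, every pooled learner satisfies*
$$\sup_{\mathcal P_k}\mathcal E(\hat h)\gtrsim\min\Big\{1,\ \sqrt{\frac kN}+\sqrt{\frac D{\alpha N}}\Big\},$$
*and DA-ERM attains this rate.*

The theorem applies to deep ReLU networks of any fixed architecture. It is informative even when $N\ll D$, since only the number of augmented examples has to exceed $D$.

**Remark 1 (Where the square root goes).** A pooled learner must use noisy labels to reject non-invariant hypotheses, and so it pays the agnostic rate. DAC rejects them through the equations $h(x_i)=h(x_{i,j})$, which $h^*$ satisfies exactly, and so it pays the realizable rate. Label noise is essential: with noiseless labels, DAC and DA-ERM have the same minimizers.

**Example 1.** If $\mu$ is carried by at most $k$ orbits, the complexity condition holds for every $\mathcal H$. Indeed, if the functions in $\mathcal G$ are bounded by one and constant on sets $O_1,\dots,O_k$ that partition the support, then
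$$\mathfrak R_N(\mathcal G)\le\sum_{a=1}^k\sqrt{\mu(O_a)/N}\le\sqrt{k/N}.\tag{1}$$

For a continuum of orbits, take homogeneous halfspaces in $\mathbb R^d$, write $x=(u,v)$, and randomly rotate $v\in\mathbb R^{d_{aug}}$. Each $Ah$ is then a mixture of halfspaces in $(u,\|v\|)$. So $D=d$, and $k$ can be taken of order $d-d_{aug}+1$, which is the reduced dimension found by Yang et al.

### 4.2 The Cost of Pooling

The lower bound in Theorem 1(b) rests on an inequality that holds for every augmentation. Let $Q_z$ be the law of $(x',y)$ given $z=(x,y)$, and let $P'$ be its unconditional law.

**Theorem 2 (Pooled data is close to independent data).** *Let $J=\mathbb E_{z\sim P}\,\chi^2(Q_z\|P')$. Then*
$$\mathrm{KL}\big(\mathrm{Law}(\mathrm{pool})\,\big\|\,P^{\otimes N}\otimes P'^{\otimes\alpha N}\big)\le J\big(\alpha+\ln(\alpha N)\big).$$

Before shuffling, this divergence is linear in $N$. After shuffling, it is at most logarithmic. Lower bounds proved by mutual information therefore transfer from independent samples to the pool.

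For a label invariant group augmentation with $k$ orbits, $P'=P$, and $Q_z$ is $P$ conditioned on the orbit and label of $z$. Each such cell of mass $\pi$ contributes $\pi(1/\pi-1)$ to $J$, so $J\le2k-1$.

Pooling also has a computational cost. Consider the parities $h_s(x)=(-1)^{\langle s,x\rangle}$ on uniform $x\in\mathbb F_2^D$. The target has $s\neq0$, labels are flipped with probability $1/4$, and the augmentation adds a uniform element of $s^\perp$.

**Proposition 3.** *Let $N\ge2D$. With $\alpha=1$, DAC can be computed in polynomial time and recovers $s$ with probability $1-e^{-\Omega(D)}$.*

*Suppose instead that, for some polynomially bounded $N\ge2D$ and $\alpha$, a polynomial-time pooled learner outputs a circuit agreeing with $h_s$ on $7/8$ of the inputs, with probability at least $1/2$ for every $s\ne0$. Then learning parity with noise (LPN) at noise rate $1/8$ is solvable in randomized polynomial time.*

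## 5 Beyond Label Invariance

We now allow augmentations to cross the decision boundary. For $\rho\in[0,1]$, let $\mathcal P_{k,\rho}$ consist of the problems with a group augmentation such that $\mathfrak R_N(A\mathcal H)\le\sqrt{k/N}$ and $\mathcal H$ contains a Bayes classifier with $\mathrm{inc}(h^*)\le\rho$. Nothing else is assumed about the labels.

**Theorem 4.** *For a finite $\lambda$ depending only on $\rho$, $D$ and $N$,*
$$\sup_{\mathcal P_{k,\rho}}\mathcal E(\hat h^{dac})\lesssim\sqrt{k/N}+\Delta_{\alpha N}+\min\{\rho,\sqrt{\rho\Delta_N}\}.$$
*Every learner satisfies*
$$\sup_{\mathcal P_{k,\rho}}\mathcal E(\hat h)\gtrsim\min\Big\{1,\ \sqrt{k/N}+\frac D{\alpha N}+\min\{\rho,\sqrt{\rho D/N}\}\Big\}.$$

Since $\mathcal P_k\subseteq\mathcal P_{k,\rho}$, the pooled lower bound still applies. For fixed $\alpha$, the advantage of DAC thus survives as long as $\rho$ is small.

## 6 Beyond Group Augmentations

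Crops and color jitter move an input only slightly, so $A\mathcal H$ can be as complex as $\mathcal H$. What matters for DAC is whether nearly consistent hypotheses lie near a simple class. Let $\mathrm{dist}(h,g)=\mathbb E|h(x)-g(x)|/2$.

**Definition 2.** For $\kappa\ge1$, an augmentation is *$(k,\kappa)$-rigid* if some class $\mathcal G\subseteq[-1,1]^{\mathcal X}$ satisfies $\mathfrak R_N(\mathcal G)\le\sqrt{k/N}$ and
$$\mathrm{dist}(h,\mathcal G)\le\kappa\,\mathrm{inc}(h)\quad\text{for all }h\in\mathcal H.$$

The learner does not know $\mathcal G$. The distance condition always holds with $\mathcal G=A\mathcal H$ and $\kappa=1$.

It also follows from edge expansion. Suppose $\mathcal X$ splits into $k$ clusters $O$, and $\mathbb P[x\in S,\,x'\in O\setminus S]\ge\varphi\mu(S)$ whenever $S\subseteq O$ and $\mu(S)\le\mu(O)/2$. Applying this to the minority set of $h$ in each cluster gives $(k,1/\varphi)$-rigidity.

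Let $\mathcal W_{k,\kappa,\rho}$ be the set of problems with a $(k,\kappa)$-rigid augmentation and a Bayes classifier $h^*\in\mathcal H$ with $\mathrm{inc}(h^*)\le\rho$.

**Theorem 5.** *Let $N\ge D$ and $\alpha\ge1$. In the worst case over $\mathcal W_{k,\kappa,\rho}$:*

*(a) DAC with $\lambda=2\sqrt{\kappa\Delta_N/(\rho+\Delta_N)}$ has $\mathcal E\le\sqrt{k/N}+C\sqrt{\kappa(\rho+\Delta_N)\Delta_N}$.*

*(b) Every learner has $\mathcal E\gtrsim\min\big\{\sqrt{D/N},\ \sqrt{k/N}+\sqrt{\kappa(\rho+D/N)D/N}\big\}$.*

*(c) If $D\ge500\ln(eN)$, every pooled learner has $\mathcal E\gtrsim\sqrt{D/N}$, even when $\kappa=1$ and $\rho=0$.*

The choice $\lambda=0$ gives $O(\sqrt{D/N})$, so tuned DAC is again optimal up to a logarithm. By (c), pooled learners gain nothing in the minimax sense, however large $\alpha$ is.

Minimax bounds concern the hardest augmentation. For DA-ERM we can also treat each augmentation separately. Let
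$$B=\mathbb E\sup_{h\in\mathcal H}\frac1{mN}\sum_{i=1}^N\xi_i\sum_{j=0}^\alpha h(x_{i,j}).$$

**Theorem 6.** *Fix any $\mathcal H$, $\mu$ and $A$ such that $x'\sim\mu$ and $B>0$. Fix any $h^*\in\mathcal H$ with $\mathrm{inc}(h^*)=0$, and let $N\ge D$. Let $\mathcal E_t$ be the excess risk of DA-ERM when the labels $h^*(x_i)$ are flipped independently with probability $(1-t)/2$. Then $B^2\le8\Delta_N$ and*
$$\frac{cB}{\ln(16\Delta_N/B^2)}-C\Delta_N\ \le\ \sup_{0<t\le1}\mathcal E_t\ \le\ B.$$

**Example 2 (Jitter).** Take homogeneous halfspaces and $x=(u,v)\sim\mathcal N(0,I_d)$, where $v\in\mathbb R^{d_{aug}}$ and $d/2\le d_{aug}<d$. Let $h^*$ depend only on $u$. Fix $r\in(0,1)$ and let $x'=(u,rv+\sqrt{1-r^2}\,\zeta)$, with $\zeta$ standard Gaussian. Once $N/d$ is large, and with constants depending on $r$,
$$\mathcal E(\hat h^{dac})\lesssim\sqrt{\frac{d-d_{aug}}N}+\frac dN\ln\frac Nd\quad\text{for }\alpha=1,$$
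$$\sup_t\mathcal E_t\gtrsim\frac{\sqrt{d/N}}{\ln\ln(N/d)}\quad\text{for every }\alpha.$$
One paired augmentation removes the perturbed coordinates from the leading term. DA-ERM does not remove them with any number of augmentations.

## 7 Beyond Classification

### 7.1 Arbitrary Regression Models

Consider the fixed design setting of Yang et al., with an arbitrary real-valued class $\mathcal H$ whose prediction vectors $(h(x_{i,j}))_{i,j}$ form a closed set. Let $h^*\in\mathcal H$ satisfy $h^*(x_{i,j})=h^*(x_i)$. Fix any vector $\xi\in\mathbb R^N$ and let $y_i=h^*(x_i)+\sigma\xi_i$. Write
$$L(h)=\frac1{mN}\sum_{i,j}\big(h(x_{i,j})-h^*(x_{i,j})\big)^2,\qquad \tilde L_\sigma(h)=\frac1{mN}\sum_{i,j}\big(h(x_{i,j})-y_i\big)^2.$$
DA-ERM minimizes $\tilde L_\sigma$. DAC minimizes the square loss on the originals subject to $h(x_{i,j})=h(x_i)$.

**Theorem 7.** *For every $\sigma_0>0$,*
$$\int_0^{\sigma_0}\frac{L(\hat h^{erm}_\sigma)-L(\hat h^{dac}_\sigma)}{\sigma^2}\,d\sigma=\frac{\tilde L_{\sigma_0}(\hat h^{dac}_{\sigma_0})-\tilde L_{\sigma_0}(\hat h^{erm}_{\sigma_0})}{\sigma_0}\ \ge0.$$

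On average over noise levels, the training loss that DA-ERM saves by violating consistency is exactly the risk that it adds. For linear models the integrand does not depend on $\sigma$, and we recover the domination result of Yang et al.

The average over $\sigma$ is necessary. Take $N=\alpha=1$, prediction vectors $(0,0)$, $(1,1)$ and $(0.6,0.4)$, $h^*=0$, and $y=\pm0.6$ with equal probability. The risks of DAC and DA-ERM are $0.5$ and $0.13$. Al-Ghattas (2026) shows that tightening a constraint can increase the risk even for convex sets.

### 7.2 Two-layer Neural Networks

On the unit ball of $\mathbb R^d$, let $\mathcal H$ consist of the networks $\sum_{l\le q}w_l\langle b_l,x\rangle_+$ with $\|b_l\|_2=1$ and $\|w\|_1\le1$, for any width $q\ge2$. Suppose $|y|\le1$ and $h^*=\mathbb E[y\mid x]\in\mathcal H$. Let $A$ be a label invariant group augmentation with $\mu$ carried by at most $k$ orbits, where now $k\ge2$ is arbitrary.

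We use a discretized form of DAC. Let $V$ be the set of networks with $h(x_{i,j})=h(x_i)$ for all $i,j$. Among its subsets of size at most $N^k$, choose $V_0$ whose covering radius for $V$ is within $1/N$ of the smallest possible, in the empirical $L^2$ norm of the originals. Return the least squares fit over $V_0$.

**Theorem 8.** *This estimator satisfies*
$$\mathbb E\|\hat h-h^*\|^2_{L^2(\mu)}\lesssim\frac{k\ln(eN)}N+\frac{\ln^3(e\alpha N)}{\alpha N}.$$
*If $\alpha\le N$ and $d\ge100\sqrt{mN}$, every pooled learner has worst-case risk $\gtrsim1/\sqrt{\alpha N}$, even for groups of signed permutation matrices.*

## 8 Conclusion

The advantage of DAC comes from information that pooling discards. For every VC class, DAC uses this information optimally up to a logarithm, and it squares the term in the optimal pooled rate that depends on the full class.

Three limitations remain. The upper and lower bounds for paired data differ by a logarithm. Theorem 2 is uninformative when $J$ is very large, as it is when pairs can be identified from the inputs; for such instances we have only the DA-ERM bound of Theorem 6. Finally, apart from Proposition 3, we do not address how to compute the DAC solution.

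## A Label Invariant Augmentations

We write $P_N$ for the average over the originals. Lemmas 2 and 3 and the standard facts we use are in Appendix E.

The minimax lower bounds for classification are supported on a shattered set of size $D$, so $\mathcal H$ contains their Bayes classifiers. In this set we name points $c_+$, $c_-$ and $z_{l,b}$, for $l\le M$ and $b=\pm1$, where $M=\lfloor D/2\rfloor-1\ge D/5$.

### A.1 Upper Bounds in Theorem 1

The bound for DAC is the case $h^\circ=h^*$ of the following lemma.

**Lemma 1.** *For a group augmentation, arbitrary labels, $\lambda\ge6$ and any $h^\circ\in\mathcal H$,*
$$\mathbb EL(\hat h^{dac})\le L(h^\circ)+\lambda\,\mathrm{inc}(h^\circ)+3\mathfrak R_N(A\mathcal H)+C\Delta_{\alpha N}.$$

*Proof.* Let $\delta_h(x)=\mathbb P[h(x')\ne h(x)\mid x]=|h(x)-Ah(x)|/2$. Given the originals, the $\alpha N$ pairs $(x_i,x_{i,j})$ are independent. Lemma 2 therefore gives, simultaneously for all $h$,
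$$P_N\delta_h\le2\,\widehat{\mathrm{inc}}(h)+U_1,\qquad\mathbb EU_1\le C\Delta_{\alpha N}.$$

Put $v_h=(1-(Ah)^2)/2$. Since $A$ is an orthogonal projection in $L^2(\mu)$,
$$\mathrm{inc}(h)=\tfrac12(1-\langle h,Ah\rangle)=Pv_h.$$
Pointwise, $v_h\le1-|Ah|\le2\delta_h$.

The map $u\mapsto(1-yu)/2+(1-u^2)/2$ is $3/2$-Lipschitz on $[-1,1]$. By symmetrization and contraction, for all $h$,
$$L(Ah)+Pv_h\le\hat L(Ah)+P_Nv_h+U_2,\qquad\mathbb EU_2\le3\mathfrak R_N(A\mathcal H).$$
We also have $L(h)\le L(Ah)+\mathrm{inc}(h)$ and $\hat L(Ah)\le\hat L(h)+P_N\delta_h$. Together these give
$$L(h)\le\hat L(h)+3P_N\delta_h+U_2\le\hat L(h)+6\,\widehat{\mathrm{inc}}(h)+3U_1+U_2.$$
Apply this to $\hat h^{dac}$, bound its objective by that of $h^\circ$, and take expectations. ∎

For DA-ERM, let $\hat L'$ be the error on the $\alpha N$ augmented examples, and let $\tilde L=(\hat L+\alpha\hat L')/m$. Label invariance gives $(x',y)\sim P$. Hence $L(Ah)=L(h)=\mathbb E\tilde L(h)$, and
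$$L(h)-\tilde L(h)=\frac1m(L-\hat L)(h)+\frac\alpha m(L-\hat L)(Ah)+\frac\alpha m\big(\hat L(Ah)-\hat L'(h)\big).$$
The expected suprema of the three terms are at most $Cm^{-1}\sqrt{D/N}$, $\mathfrak R_N(A\mathcal H)$ and $C\sqrt{D/(\alpha N)}$. For the last one, condition on the originals. Since DA-ERM minimizes $\tilde L$, its excess risk is at most their sum. ∎

### A.2 Proof of Theorem 2

Assume $J<\infty$. Let $n=\alpha N$, and let $Z=(z_1,\dots,z_N)$ be the labeled originals. Independently of $Z$, let $(I_1,\dots,I_n)$ be a uniformly random arrangement in which each $i\le N$ appears $\alpha$ times. The augmented part of the pool consists of conditionally independent draws $U_j\sim Q_{z_{I_j}}$.

By the chain rule and convexity, the divergence is at most
$$\sum_{j=1}^n\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(U_j\mid Z,I_{<j},U_{<j})\,\|\,P'\big).$$
Fix $j$ and put $r=n-j+1$. The conditional law above is $\sum_iw_iQ_{z_i}$, where $w_i$ is the fraction of the last $r$ positions occupied by $i$.

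The weights are independent of $Z$. The functions $dQ_{z_i}/dP'-1$ are i.i.d. and centered in $L^2(P')$, with expected squared norm $J$. Since $\mathrm{KL}\le\chi^2$, the $j$th term is at most $J\,\mathbb E\sum_iw_i^2$.

The last expectation is the probability that two positions, drawn independently from the last $r$, hold the same index. It equals $1$ when $r=1$, and otherwise
$$\mathbb E\sum_iw_i^2=\frac1r+\Big(1-\frac1r\Big)\frac{\alpha-1}{n-1}.$$
The sum over $r=1,\dots,n$ is at most $(1+\ln n)+(\alpha-1)$. ∎

### A.3 Lower Bounds in Theorem 1

It suffices to prove each term separately.

**The term $\sqrt{k/N}$.** Use the trivial group and the uniform distribution on $k$ shattered points, each forming one block in Lemma 3. By (1), these problems lie in $\mathcal P_k$. The augmentations carry no information, so Lemma 3 with $p=1$ and $t=t_*$ gives $\mathcal E\gtrsim\min\{1,\sqrt{k/N}\}$.

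**The two-orbit family.** Give each $z_{l,b}$ mass $p/(2M)$. Put the remaining mass on $c_+$, with label $+1$. For $\omega\in\{\pm1\}^M$, let
$$\mathbb E[y\mid z_{l,b}]=t\,b\,\omega_l,$$
and call this distribution $P_\omega$. A permutation $\pi$ of $\{1,\dots,M\}$ acts by $z_{l,\pm\omega_l}\mapsto z_{\pi(l),\pm\omega_{\pi(l)}}$ and fixes all other points. This action preserves $\mu$ and the label distribution. There are at most three orbits in the support, so the problem lies in $\mathcal P_k$. The blocks for Lemma 3 are $\{z_{l,+},z_{l,-}\}$.

**The term $D/(\alpha N)$.** Take $t=1$ and $p=\min\{1,M/(2mN)\}$. Generate the data by first drawing the orbit and label of each original. Then draw an independent uniform index $l$ for each of its $m$ inputs, unless the orbit is $\{c_+\}$. The law of these draws does not depend on $\omega$.

The data depend on $\omega_l$ only if index $l$ is drawn, which has probability at most $mNp/M\le1/2$. Lemma 3(i) gives $\mathcal E\ge p/4$.

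**Pooled learners.** Take $p=1$ and $t<1$. There are four orbit–label cells, so $J=3$. Let $\mathbb Q_\omega$ be the law of the pool, and let $\mathsf U$ be uniform on the $4M$ labeled points. Every coordinate of the pool has law $P_\omega$, and $\mathrm{KL}(P_\omega\|\mathsf U)\le\chi^2(P_\omega\|\mathsf U)=t^2$. For uniform $\omega$, Theorem 2 gives
$$\begin{aligned}I(\omega;\mathrm{pool})&\le\max_\omega\mathrm{KL}(\mathbb Q_\omega\|\mathsf U^{\otimes mN})\\&=\max_\omega\big[\mathrm{KL}(\mathbb Q_\omega\|P_\omega^{\otimes mN})+mN\,\mathrm{KL}(P_\omega\|\mathsf U)\big]\\&\le3(\alpha+\ln(\alpha N))+mNt^2.\end{aligned}\tag{2}$$

If $\alpha>M/200$, then $\sqrt{D/(\alpha N)}\lesssim\sqrt{k/N}$, and we are done. Otherwise, since $\ln N\le M/100$, the first term of (2) is at most $3(2\alpha+\ln N)\le M/16$. The choice $t=\frac14\min\{1,\sqrt{M/(mN)}\}$ makes the second term at most $M/16$. Lemma 3(ii) gives $\mathcal E\ge t/4$. ∎

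### A.4 Proof of Proposition 3

The DAC constraints on $h_w$ are the linear equations $\langle w,x_{i,1}-x_i\rangle=0$. The differences are independent and uniform in $s^\perp$, so each $w\notin\{0,s\}$ survives with probability $2^{-N}$. Gaussian elimination therefore leaves only $\{0,s\}$, except with probability $2^{-D}$. These two hypotheses have errors $1/2$ and $1/4$, and Hoeffding's inequality proves the first claim.

For the reduction, call $(h_s(x),y)$ the cell of $(x,y)$. Let $F$ be the $2\times2$ matrix of cell frequencies among the originals. Its law does not depend on $s$, so we can sample it. Given $F$, the pool is uniform over the sequences whose original and augmented parts both have frequencies $F$.

Let $F_0$ be the invertible matrix of cell probabilities at noise rate $1/8$, and put $a=F_0^{-1}F$. When $F=\mathbb EF$, $a$ is the channel that flips a label with probability $1/6$. Hence all entries of $a$ lie in $[0,1]$ with probability $1-o(1)$.

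In that case, turn an LPN example $(x,y')$ into $(x,y)$ with probability $a(y',y)/2$, and otherwise reject it. Half of the examples are accepted on average. The accepted ones have cell probabilities $F$ and are uniform within each cell.

Take $mN$ accepted examples. Under i.i.d. sampling from $F$, the most likely empirical distribution of $n\in\{N,\alpha N\}$ cells is $F$ itself, and there are at most $(n+1)^4$ possibilities. So both parts have frequencies exactly $F$ with probability at least $(mN)^{-8}$. On this event they have the conditional law of the pool. The learner thus succeeds with inverse polynomial probability.

For a successful output $\hat h$ and uniform $x$, we have $\hat h(x)\hat h(x+e_j)=(-1)^{s_j}$ with probability at least $3/4$. Majority votes recover $s$ (Blum et al., 1993). Repeat the procedure polynomially many times, and test the candidates, together with $0$, on fresh LPN examples. ∎

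## B Misspecified Augmentations

*Proof of Theorem 4.* If $\rho\le\Delta_N$, apply Lemma 1 with $\lambda=6$. Otherwise $N>D$, and Theorem 5(a) with $\mathcal G=A\mathcal H$ and $\kappa=1$ gives the bound $\sqrt{k/N}+C\sqrt{\rho\Delta_N}$.

The first two terms of the lower bound follow from Theorem 1. For the third, use the distributions $P_\omega$ of Appendix A.3 with $p=\rho$ and $t=t_*$, but let the group consist of all permutations of the $2M$ points $z_{l,b}$. There are at most two orbits in the support, and $\mathrm{inc}(h^*)\le\rho$. The augmentation does not depend on $\omega$, so it does not increase total variation. Lemma 3 gives $\mathcal E\ge\frac1{20}\min\{\rho,\sqrt{\rho M/N}\}$. ∎

## C General Augmentations

Write $\Delta=\Delta_N$.

### C.1 Proof of Theorem 5

**(a)** Let $\ell_g(x,y)=(1-yg(x))/2$. By Haussler's bound and $\Delta\ge D/N$, the class $\mathcal H$ has a $\Delta$-net $\mathcal N\subseteq\mathcal H$ for $\mathrm{dist}$ with $\ln|\mathcal N|\le CN\Delta$. For each $f\in\mathcal N$, choose $g_f\in\mathcal G$ with
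$$d_f:=\mathrm{dist}(f,g_f)\le\mathrm{dist}(f,\mathcal G)+\Delta.$$

The variable $Z_f=\ell_f-\ell_{g_f}$ satisfies $|Z_f|\le1$ and $PZ_f^2\le d_f$. For $\theta\in(0,1]$, the inequality $e^u\le1+u+u^2$ on $[-1,1]$ gives $Pe^{-\theta Z_f}\le\exp(-\theta PZ_f+\theta^2d_f)$. By the maximal inequality (3) in Appendix E,
$$\mathbb E\max_f\big[(P-P_N)Z_f-\theta d_f\big]\le C\Delta/\theta.$$

Lemma 2 gives a variable $U\ge0$ with $\mathbb EU\le C\Delta$ such that, for all $h,f\in\mathcal H$,
$$P_N(h\ne f)\le2\,\mathrm{dist}(h,f)+U,\qquad\mathrm{inc}(h)\le2\,\widehat{\mathrm{inc}}(h)+U.$$
For the second inequality, apply the lemma to each fixed $j$ and average.

Given $h$, let $f$ be its nearest net point. Then $d_f\le\kappa\,\mathrm{inc}(h)+2\Delta$ and $(P-P_N)(\ell_h-\ell_f)\le3\Delta+U$. Splitting $\ell_h=\ell_{g_f}+Z_f+(\ell_h-\ell_f)$, we obtain for all $h$
$$L(h)\le\hat L(h)+2\theta\kappa\,\widehat{\mathrm{inc}}(h)+U',\qquad\mathbb EU'\le\mathfrak R_N(\mathcal G)+C(\theta\kappa+1/\theta)\Delta.$$
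Take $\theta=\sqrt{\Delta/(\kappa(\rho+\Delta))}$, so that $\lambda=2\theta\kappa$. Comparing the objective of $\hat h^{dac}$ with that of $h^*$ gives $\mathcal E\le2\theta\kappa\rho+\mathbb EU'$, which proves (a).

**(b)** The term $\sqrt{k/N}$ follows as in Appendix A.3, with $\mathcal G=\mathcal H$.

For the remaining term, give the block $\{z_{l,+},z_{l,-}\}$ mass $p/M$, with a fraction $1/\kappa$ of it on $z_{l,-}$. Put the remaining mass on $c_+$. Let $\mathbb E[y\mid x]=t_*\omega_l$ on block $l$, and $\mathbb E[y\mid c_\pm]=\pm t_*$. The augmentation is deterministic. It fixes $c_\pm$ and maps
$$z_{l,+}\mapsto z_{l,-},\qquad z_{l,-}\mapsto a_l\in\{c_+,c_-\}.$$

Given $h$, let $g$ equal $h(a_l)$ on block $l$ and agree with $h$ at $c_\pm$. These functions $g$ are constant on two fixed sets, so (1) applies. Block $l$ contributes to $\mathrm{dist}(h,g)$ at most
$$\mu(z_{l,+})\mathbf 1\{h(z_{l,+})\ne h(z_{l,-})\}+\frac pM\mathbf 1\{h(z_{l,-})\ne h(a_l)\}.$$
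This is at most $\kappa$ times its contribution to $\mathrm{inc}(h)$. The augmentation is therefore $(k,\kappa)$-rigid. We use two choices of $a_l$.

- Let $a_l=c_{\omega_l}$ and $p=\min\{1,\kappa M/(4N)\}$. Then $\mathrm{inc}(h^*)=0$. Given the originals, the augmentations depend on $\omega_l$ only if $z_{l,-}$ is an original, which has probability at most $1/4$. Flipping $\omega_l$ thus changes the law of the data by at most $1/4+1/4$ in total variation.
- If $\rho\ge D/N$, let $a_l=c_+$ and $p=\min\{1,\kappa\rho\}$. Then $\mathrm{inc}(h^*)\le p/\kappa\le\rho$, and the augmentation does not depend on $\omega$.

In both cases $p\ge M/(4N)$, so Lemma 3(i) gives $\mathcal E\gtrsim\sqrt{pM/N}$. The larger of the bounds proves (b).

**(c)** Use $P_\omega$ from Appendix A.3 with $p=1$, and let the augmentation send $z_{l,b}$ to $c_{b\omega_l}$. Choose the Bayes classifier with $h^*(c_\pm)=\pm1$, so that $\mathrm{inc}(h^*)=0$. By (1), $\mathcal G=A\mathcal H$ shows $(k,1)$-rigidity.

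Apart from its random order, the augmented part of the pool is determined by the four counts of $(h^*(x_i),y_i)$, which sum to $N$. Hence
$$I(\omega;\mathrm{pool})\le Nt^2+3\ln(N+1)\le M/8\qquad\text{for }t=\tfrac14\sqrt{M/N}.$$
Lemma 3(ii) completes the proof. ∎

### C.2 Proof of Theorem 6

Every $(x_{i,j},y_i)$ has law $P$. Symmetrizing over the $N$ independent groups of examples gives $\mathcal E_t\le B$.

For the lower bound, write $y_i=\xi_ih^*(x_i)$, where the signs $\xi_i$ now have mean $t$. Let $e_i(h)$ be the fraction of $j\in\{0,\dots,\alpha\}$ with $h(x_{i,j})\ne h^*(x_{i,j})$, and let $\bar e=\frac1N\sum_ie_i$. The DA-ERM solution $\hat h$ attains the maximum in
$$F(\xi)=\max_h\Big[-\frac1N\sum_i\xi_ie_i(h)\Big].$$
Set $\Phi(t)=\mathbb E_tF$, $W=\Phi(0)=B/2$, and $S=\sup_tt\,\mathbb E_t\bar e(\hat h)$.

Changing $\xi_i$ from $-1$ to $+1$ lowers $F$ by at most $2e_i(\hat h)/N$, where $\hat h$ is computed with $\xi_i=-1$. Differentiating the product measure, as in Russo's formula, gives
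$$-\Phi'(t)\le\frac1N\sum_i\mathbb E_t[e_i(\hat h)\mid\xi_i=-1].$$
The right side is always at most $1$. For $t\le1/2$ we have $\mathbb P[\xi_i=-1]\ge1/4$, so it is also at most $4S/t$.

Next, bound $F$ by the average over $j$ of the corresponding maxima for the samples $(x_{i,j})_{i\le N}$. Each maximum ranges over at most $e^{N\Delta}$ patterns, and $\mathbb Ee^{-2t\xi_i}\le1$ by Hoeffding's lemma. So (3) gives $\Phi(t)\le\Delta/(2t)$.

Let $t_0=W/2$ and $t_1=\min\{1/2,2\Delta/W\}$. We have $W/2\le\Phi(t_0)\le\Delta/W$. This gives $B^2\le8\Delta$ and $t_0\le t_1$.

If $t_1=2\Delta/W$, then $\Phi(t_1)\le W/4$. If $t_1=1/2$, then $\Phi(t_1)\le\mathbb E_{1/2}\bar e(\hat h)\le2S$. Integrating the derivative bound from $t_0$ to $t_1$ yields
$$W/2\le W/4+2S+4S\ln(4\Delta/W^2).$$
Thus $S\gtrsim B/\ln(16\Delta/B^2)$.

Finally, Lemma 2, applied to each $j$, gives $\mathbb E_t\bar e(\hat h)\le2\,\mathbb E_t\mu(\hat h\ne h^*)+C\Delta$. Since $\mathcal E_t=t\,\mathbb E_t\mu(\hat h\ne h^*)$, we conclude that $\sup_t\mathcal E_t\ge S/2-C\Delta$. ∎

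### C.3 Proof of Example 2

Let $\mathcal G$ be the halfspaces in $u$. If the normal of $h$ makes angle $\theta\le\pi/2$ with the $u$-space, then $\mathrm{dist}(h,\mathcal G)\le\theta/\pi$ and
$$\mathrm{inc}(h)=\frac1\pi\arccos\big(1-(1-r)\sin^2\theta\big)\ge\frac{\sqrt{2(1-r)}\,\sin\theta}\pi.$$
So Theorem 5(a) applies with $\kappa=2/\sqrt{1-r}$, $\rho=0$ and $\mathfrak R_N(\mathcal G)\lesssim\sqrt{(d-d_{aug})/N}$.

To bound $B$, put $T=\sum_i\xi_iv_i$ and choose $h(u,v)=\mathrm{sign}\langle T,v\rangle$. Given $T$, the vector $\xi_iv_{i,j}$ is Gaussian with mean $r_jT/N$ and covariance $(1-r_j^2/N)I$, where $r_0=1$ and $r_j=r$ for $j\ge1$. Hence
$$\mathbb E[\xi_ih(x_{i,j})\mid T]\gtrsim\min\{1,r\|T\|/N\}.$$
Since $\|T\|^2/N$ is chi-squared with $d_{aug}$ degrees of freedom, $B\gtrsim r\sqrt{d_{aug}/N}$. Now apply Theorem 6. ∎

## D Regression

### D.1 Proof of Theorem 7

Identify hypotheses with their prediction vectors, and let $V$ be the closed subset of consistent ones. On $V$, the loss on the originals equals $\tilde L_\sigma$. The two methods therefore minimize $\tilde L_\sigma$ over $K=\mathcal H$ and $K=V$, and both sets contain $h^*$.

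Let $a=\|\xi\|^2/N$ and $S(h)=\frac2{mN}\sum_{i,j}\xi_i(h-h^*)(x_{i,j})$. Then $\tilde L_\sigma=L-\sigma S+\sigma^2a$. For $u>0$, define
$$\Psi_K(u)=\max_{h\in K}\,[S(h)-uL(h)].$$
Since $h^*\in K$ and $S\le2\sqrt{aL}$, we have $0\le\Psi_K(u)\le a/u$.

The function $\Psi_K$ is convex. Any minimizer $\hat h_\sigma$ of $\tilde L_\sigma$ over $K$ attains the maximum at $u=1/\sigma$, so $-L(\hat h_\sigma)$ is a subgradient there. Integrate from $u=1/\sigma_0$ to infinity and substitute $u=1/\sigma$:
$$\int_0^{\sigma_0}\frac{L(\hat h_\sigma)}{\sigma^2}\,d\sigma=\Psi_K(1/\sigma_0)=\sigma_0a-\frac1{\sigma_0}\min_K\tilde L_{\sigma_0}.$$
Subtract the identities for the two sets. The difference is nonnegative because $V\subseteq\mathcal H$. ∎

### D.2 Proof of Theorem 8

**Consistent networks are nearly invariant.** Let $n=\alpha N$, $g_h(x,x')=h(x')-h(x)$ and $v_h=A(h^2)-(Ah)^2$. Define
$$r^2=\sup_{h\in V}\frac1N\sum_i\mathbb E[g_h(x_i,x')^2\mid x_i]=\sup_{h\in V}P_N\big[(h-Ah)^2+v_h\big].$$

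By contraction, the Rademacher complexity of $\mathcal H$ on any $n'$ points is at most $2/\sqrt{n'}$. Its fat-shattering dimension at scale $\gamma$ is thus at most $4/\gamma^2$. For $\gamma\in[1/n,2]$, it follows that on any $4n$ points, $\mathcal H$ has a $\gamma/4$-cover in supremum norm of log-size at most $C\gamma^{-2}\ln^2(en)$. If $f$ approximates $h$ in this cover, then
$$\mathbf 1\{|g_h|>\gamma\}\le\mathbf 1\{|g_f|>\gamma/2\}\le\mathbf 1\{g_h\ne0\}.$$
For $h\in V$, the right side vanishes on the observed pairs. Lemma 2, applied conditionally on the originals, gives
$$\mathbb E\sup_{h\in V}\frac1N\sum_i\mathbb P\big[|g_h(x_i,x')|>\gamma\mid x_i\big]\le\frac{C\ln^2(en)}{\gamma^2n}.$$
Integrate against $2\gamma\,d\gamma$, using the trivial bound for $\gamma<1/n$. This gives $\mathbb Er^2\lesssim\ln^3(en)/n$.

**Fitting the labels.** Each $Ah$ is a vector in $[-1,1]^k$. Divide this cube into $N^k$ cells of side $2/N$, and choose one $h\in V$ for each occupied cell. These networks cover $V$ with radius $2r+2/N$. So some $h_0\in V_0$ has $\|h_0-h^*\|_N\le2r+3/N$.

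Condition on all inputs. This fixes $V_0$, and the residuals $\xi_i=y_i-h^*(x_i)$ are independent and centered, each in an interval of length $2$. By Hoeffding's lemma and (3),
$$\mathbb E\max_{h\in V_0}\Big[2\langle\xi,h-h^*\rangle_N-\tfrac12\|h-h^*\|_N^2\Big]\le\frac{4\ln|V_0|}N.$$
Comparing the training losses of $\hat h$ and $h_0$ then gives
$$\mathbb E\|\hat h-h^*\|_N^2\le2\,\mathbb E(2r+3/N)^2+8k\ln N/N.$$

**Population risk.** The function $\psi=(A\hat h-h^*)^2+v_{\hat h}=A[(\hat h-h^*)^2]$ is constant on orbits and takes values in $[0,4]$. It satisfies
$$P\psi=\|\hat h-h^*\|_{L^2(\mu)}^2,\qquad P_N\psi\le2\|\hat h-h^*\|_N^2+2r^2.$$
Moreover, $P\psi-2P_N\psi\le4\max_O[\mu(O)-2P_N(O)]$, where $O$ ranges over the at most $2^k$ unions of orbits. By Lemma 2, this has expectation $O(k/N)$. The upper bound follows.

**Lower bound.** Use the two-orbit family with $p=1$, $M=\lceil96\sqrt{mN}\rceil\le d$, $z_{l,b}=be_l$ and $t=1/(2\sqrt M)$. The group acts by signed permutation matrices. The regression function is
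$$t\langle\omega,x\rangle=\tfrac12\langle\omega/\sqrt M,x\rangle_+-\tfrac12\langle-\omega/\sqrt M,x\rangle_+\in\mathcal H.$$
Since $\alpha\le N$, the right side of (2) is at most $6\sqrt{mN}+mN/(4M)\le M/8$. Apply Lemma 3(ii) to the sign of the predictor. A wrong sign costs at least $t^2$, so the risk is at least $t^2/4\gtrsim1/\sqrt{\alpha N}$. ∎

## E Technical Lemmas

We use symmetrization, contraction and Sauer's lemma (Wainwright, 2019), along with four standard facts.

1. For $n$ independent observations, the expected uniform deviation of the zero-one loss over a class of VC dimension $D$ is at most $C\sqrt{D/n}$.
2. Such a class has a $\gamma$-net for $\mathrm{dist}$ of log-size at most $CD\ln(e/\gamma)$, for $\gamma\le1$ (Haussler, 1995).
3. On $n$ points, a $[-1,1]$-valued class has a $\gamma$-cover in supremum norm of log-size at most $C(1+\mathrm{fat}_{\gamma/4})\ln^2(en/\gamma)$, for $\gamma\le1$ (Alon et al., 1997).
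4. If $\theta>0$ and $\mathbb Ee^{\theta X_a}\le1$ for $a=1,\dots,\Gamma$, then Jensen's inequality gives
$$\mathbb E\max_aX_a\le(\ln\Gamma)/\theta.\tag{3}$$

The next two lemmas are versions of the classical relative deviation bound and of Assouad's method.

**Lemma 2.** *Let $Z_1,\dots,Z_n$ be independent, with empirical measure $P_n$ and $\bar P=\mathbb EP_n$. Let $u_h\le w_h$ be $\{0,1\}$-valued functions indexed by $h$. Suppose that on every set of at most $2n$ points there is a family of at most $\Gamma$ binary functions such that, for each $h$, some member $a$ satisfies $u_h\le a\le w_h$. Then both*
$$\mathbb E\sup_h(\bar Pu_h-2P_nw_h)_+\qquad\text{and}\qquad\mathbb E\sup_h(P_nu_h-2\bar Pw_h)_+$$
*are at most $3\ln(\Gamma+1)/n$.*

By Sauer's lemma, both quantities are $O(\Delta_n)$ when $u=w$ ranges over the functions $\mathbf 1\{h(x)\ne h(x')\}$ or $\mathbf 1\{h(x)\ne f(x)\}$, for $h,f\in\mathcal H$.

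*Proof.* Let $Z'$ be an independent copy of $Z$. By Jensen's inequality and symmetry, both quantities are at most
$$\mathbb E\max_a\frac1n\sum_i(a_i'-2a_i),\qquad a_i=a(Z_i),\quad a_i'=a(Z_i').$$
Here $a$ ranges over the zero function and the family attached to the combined sample.

Swapping $Z_i$ with $Z_i'$ changes neither the joint law nor this family. We may therefore replace each summand by $\frac32\xi_i(a_i'-a_i)-\frac12(a_i+a_i')$, with independent uniform signs $\xi_i$. Since $(a_i'-a_i)^2\le a_i+a_i'$, its conditional moment generating function at $\theta$ is at most
$$\exp\big((9\theta^2/8-\theta/2)(a_i+a_i')\big).$$
This equals one at $\theta=4/9$. Apply (3). ∎

**Lemma 3.** *Consider problems indexed by $\omega\in\{\pm1\}^M$, with a common marginal $\mu$ and $M$ disjoint blocks, each of mass $p/M$. Suppose $\mathbb E[y\mid x]=t\,\omega_l\,b(x)$ on block $l$, for a fixed sign function $b$, and the label law elsewhere does not depend on $\omega$. Let $\omega$ be uniform. Assume one of the following:*

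*(i) Flipping any one coordinate of $\omega$ changes the law of the learner's data by at most $1/2$ in total variation.*

*(ii) $I(\omega;\mathrm{data})\le M/8$.*

*Then every learner disagrees with the Bayes classifier on a subset of the blocks of expected mass at least $p/4$. In particular, its worst-case excess risk is at least $pt/4$.*

*Moreover, for $t=t_*:=\frac15\min\{1,\sqrt{M/(pN)}\}$, flipping one coordinate changes the law of the $N$ originals by at most $1/4$ in total variation.*

*Proof.* Draw $x$ from $\mu$ conditioned on block $l$, and estimate $\omega_l$ by $b(x)\hat h(x)$. Let $e_l$ be the error probability of this estimate. The expected mass of disagreement is $\frac pM\sum_le_l$.

Under (i), each $e_l$ is at least $(1-1/2)/2=1/4$. Under (ii), the inequalities of Fano and Pinsker and the independence of the coordinates give
$$2\sum_l(1/2-e_l)^2\le\sum_lI(\omega_l;\mathrm{data})\le I(\omega;\mathrm{data})\le M/8.$$
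By Cauchy–Schwarz, $\frac1M\sum_le_l\ge1/4$. Each unit of disagreement on the blocks costs excess risk $t$.

For the last claim, the divergence between the two laws of the originals is
$$\frac{Np}M\,t_*\ln\frac{1+t_*}{1-t_*}\le\frac{3Npt_*^2}M\le\frac3{25}.$$
Pinsker's inequality bounds their total variation distance by $\sqrt{3/50}<1/4$. ∎
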